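# Hidden Fractal Structure and Identifiability of the Training Set from the Invariant Measure of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant step-size stochastic gradient descent (SGD) is a random iterated function system (IFS), and Camuto et al. bounded its generalization error through the Hausdorff dimension of its invariant measure. We ask how much of the training set this measure retains. For ridge regression, under explicit non-degeneracy conditions and for almost every step-size and regularization parameter, we prove that it determines every mini-batch update and its probability. Uniqueness holds among all finite training sets, batch-sizes and hyperparameters. For sampling with replacement, the individual examples are determined up to sign.

The proof shows that the moments of the invariant measure, however much its pieces overlap, are also those of a Cantor measure over a non-archimedean field. The same argument describes all finite systems of invertible affine maps that generate a typical self-affine measure, in every dimension and with no separation condition.

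## 1 Introduction

Many learning problems amount to minimizing an empirical risk $\frac1n\sum_j\ell(w,z_j)$ over $w\in\mathbb R^d$. In ridge regression, $z=(a,y)$ and
$$\ell(w,z)=(a^\top w-y)^2/2+\lambda\|w\|^2/2,\qquad\lambda>0 .$$
At each step, SGD with step-size $\eta$ draws one of $m$ mini-batches, with probabilities $p_1,\dots,p_m>0$, and applies the corresponding map
$$h_i(w)=M_iw+\eta q_i,\qquad M_i=\rho I-\eta H_i. \tag{1}$$
Here $\rho=1-\eta\lambda$, and $H_i$, $q_i$ are the averages of $aa^\top$, $ya$ over batch $i$. Batches that give the same map are merged. All runs of SGD below satisfy $\eta<1/(R^2+\lambda)$, where $R=\max_j\|a_j\|$. Then $0\prec M_i\prec I$, and there is a unique invariant measure $\mu=\sum_ip_i(h_i)_*\mu$, which has compact support [9].

Camuto et al. [4] use the dimension of $\mu$ as a measure of capacity. For this problem they prove $\overline{\dim}_{\mathrm H}\mu\le\log m/\log(1/\rho)$ [4, Proposition 2], and they plot the fractals produced by five data points. Their pictures suggest the reverse question: **does the invariant measure determine the training set?**

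Two examples suggest that it should not. First, the usual diffusion approximation of SGD depends on the data only through moments of order at most four. By Carathéodory's theorem, a reweighted subset of at most $\binom{d+5}{4}$ examples gives the same diffusion.

Second, consider the maps $(1-\eta)w$ and $(1-\eta)w+\eta$ of [4, Figure 1]. At $\eta=2/3$ they can be read off the gaps of a Cantor set. At $\eta=1/2$ the gaps close and $\mu$ is uniform on $[0,1]$, a measure also generated by the three maps $(w+j)/3$, $j=0,1,2$. At small step-sizes the pieces $(h_i)_*\mu$ overlap heavily, and no gaps separate them.

We show that the answer is nevertheless yes.

- We construct a Cantor set, over a non-archimedean field, that is mapped into itself by every finite affine system generating $\mu$ (Proposition 1).
- We classify these systems: up to symmetries, their maps are compositions of the $h_i$ (Theorem 1).
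- We deduce that no other law of SGD updates has invariant measure $\mu$ (Theorem 2), and that finitely many moments suffice among systems of bounded size (Corollary 1).
- We apply this to specific sampling schemes, to reconstruction from samples, and to typical self-affine measures (Section 4).

The main difficulty is that a competing training set may have any size and may be tuned to the given $\eta$ and $\lambda$. One therefore cannot compare the two sets by expanding in the hyperparameters.

Recovering an IFS from moments goes back to Barnsley and Demko [2]. The closest uniqueness results concern self-similar objects. Feng and Wang [6] study the generating systems of Cantor sets in the line under the open set condition. Elekes, Keleti and Máthé [5] study self-embeddings of strongly separated sets, and the compactness and measure argument in our Lemma 2 is modelled on theirs. Zhang [15] studies generating systems of self-similar measures on the line, for homogeneous systems and, in the inhomogeneous case, under strong separation. We know of no earlier classification for overlapping systems with unequal linear parts.

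Changing the absolute value on a field of real parameters is a device familiar from Monsky [12] and Tits [14]. Non-archimedean self-similar measures are studied in [8]. In machine learning, examples have been reconstructed from trained weights when all the other examples are known [1], and empirically for neural networks [7]. Hyland and Tople [10] investigate empirically whether the randomness of SGD protects the data.

**Notation and preliminaries.** For a word $u=u_1\cdots u_k$ of length $|u|=k$, put $h_u=h_{u_1}\circ\dots\circ h_{u_k}$, and define $M_u$, $p_u$ as the corresponding products. The empty word is allowed, and $u\prec\omega$ means that $u$ is a prefix of $\omega$. A *generating system* of $\mu$ is a finite family of invertible real affine maps $f_l$ with weights $c_l>0$ such that $\mu=\sum_lc_l(f_l)_*\mu$. Its *update law* is $\sum_lc_l\delta_{f_l}$.

## 2 Technical Background on Non-Archimedean Fields

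**Absolute values.** A non-archimedean absolute value on a field $\mathbb K$ is a multiplicative map $|\cdot|_*:\mathbb K\to[0,\infty)$, vanishing only at $0$, with $|x+y|_*\le\max(|x|_*,|y|_*)$. Equality holds whenever $|x|_*\ne|y|_*$. The set $\mathcal O=\{x:|x|_*\le1\}$ is a ring, and balls are both open and closed. In this paper every nonzero integer has absolute value $1$.

**Norms.** For a vector or matrix, $\|\cdot\|_*$ is the largest absolute value of an entry. On matrices this is also the operator norm.

**Maps close to the identity.** Let $t$ be an affine map whose linear part satisfies $\|T-I\|_*<1$. Then $t$ is an isometry. Moreover $t^k(x)-x=(I+T+\dots+T^{k-1})(t(x)-x)$, and the matrix in parentheses is at distance less than $1$ from $kI$. Hence
$$\|t^k(x)-x\|_*=\|t(x)-x\|_*\qquad(k\ge1). \tag{2}$$
Thus the points of an orbit are pairwise equidistant, and if $t$ has finite order it is the identity.

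## 3 Identifiability for Stochastic Gradient Descent as an IFS

In this section (1) may be any system of $m\ge2$ Euclidean contractions with $\rho\in(0,1)$, $\eta>0$, and arbitrary real $H_i$, $q_i$. Let $F\subset\mathbb R$ be the field generated by the $p_i$ and the entries of the $H_i$ and $q_i$. Proofs are deferred to the Appendix.

Our first two assumptions concern the data.

**H1.** *The vectors $q_1,\dots,q_m$ are distinct.*

**H2.** *The products of the $H_i$, including the empty product $I$, span all $d\times d$ matrices.*

For SGD, H1 says that the mini-batch gradients at the origin are distinct. H2 excludes problems that split into uncoupled blocks. The third assumption concerns the hyperparameters.

**H3.** *The numbers $\rho$ and $\eta$ are algebraically independent over $F$.*

Since $F$ is countable, H3 holds for each training set at Lebesgue-almost every $(\eta,\lambda)$. Corollary 1 will replace it by an open condition.

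The following construction underlies all our results.

**Proposition 1.** *Assume H1 and H3. There is a complete non-archimedean field $\mathbb K$, containing $\mathbb R$ as a subfield, with $|c|_*=1$ for $c\in F\setminus\{0\}$, $|\rho|_*=\rho$ and $|\eta|_*=\rho^2$. It has the following properties.*

*(a) For every sequence $\omega$, the limit $x_\omega=\lim_kh_{\omega_1\cdots\omega_k}(0)$ exists in $\mathbb K^d$. If the longest common prefix of $\omega$ and $\omega'$ has length $k$, then $\|x_\omega-x_{\omega'}\|_*=\rho^{k+2}$.*

*(b) Let $X$ be the set of all $x_\omega$, let $X_u=h_u(X)$, and let $\nu$ be the probability measure on $X$ with $\nu(X_u)=p_u$. Every generating system of $\mu$ satisfies*
$$f_l(X)\subset X\quad\text{for all }l,\qquad \nu(X_u)=\sum_lc_l\,\nu(f_l^{-1}X_u)\quad\text{for all }u. \tag{3}$$

By (a), $X$ is a Cantor set of Hausdorff dimension $\log m/\log(1/\rho)$. So, with the normalization $|\rho|_*=\rho$, the upper bound of [4] is the exact dimension of $X$, even when it exceeds $d$. Part (b) lets us work on $X$, where the pieces are disjoint.

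**Theorem 1.** *Assume H1–H3. In every generating system of $\mu$, each map has the form*
$$f_l=h_{u_l}\circ\sigma_l,$$
*where $u_l$ is a word and $\sigma_l$ is an affine map of finite order that permutes $h_1,\dots,h_m$ by conjugation. Moreover, maps $h_{u_l}$ with weights $c_l>0$ generate $\mu$ if and only if*
$$\sum_{l:\,u_l\prec\omega}\frac{c_l}{p_{u_l}}=1\qquad\text{for every sequence }\omega. \tag{4}$$

Compositions cannot be excluded in general, since taking two steps at a time preserves $\mu$. However, a gradient step has a symmetric Jacobian, and a composition of gradient steps usually does not. This gives our main result.

**Theorem 2.** *Assume H1–H3. Suppose that the $M_i$ are symmetric and positive definite, and that none is a multiple of $I$. Then every generating system of $\mu$ that consists of non-identity maps with symmetric positive definite linear parts has update law $\sum_ip_i\delta_{h_i}$.*

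*In particular, any run of SGD for ridge regression with invariant measure $\mu$ uses the same maps with the same probabilities, whatever its finite training set, batches and hyperparameters.*

Some non-degeneracy is necessary. If all labels vanish, then $\mu=\delta_0$. If the $H_i$ commute, the maps $h_i\circ h_j$ form a second system with symmetric positive definite linear parts. If one $H_i$ is scalar, such a system is obtained by replacing that $h_i$ with the maps $h_i\circ h_j$. The uniform measure in the Introduction shows that Theorem 1 fails without H3.

**Corollary 1.** *Fix a training set and batches satisfying H1 and H2, with no $H_i$ scalar, and fix $N\ge1$. There are an integer $K=K(d,m,N)$ and a nonzero polynomial $Q$ such that the following holds whenever $Q(\eta,\lambda)\ne0$.*

*Suppose that a weighted system of at most $N$ affine contractions has symmetric positive definite linear parts, and that its invariant measure has the same moments as $\mu$ up to order $K$. Then its update law is $\sum_ip_i\delta_{h_i}$.*

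This covers rational hyperparameters off an algebraic curve. The order $K$ must grow with the number of examples. Indeed, for batch-size one, the moments of $\mu$ up to order $k$ depend only on data moments up to order $2k$, so Carathéodory's theorem applies as before.

## 4 Consequences for Specific Problems

**Sampling with replacement.** Suppose that each batch consists of $b\ge1$ independent uniform indices. The loss does not distinguish $(a,y)$ from $(-a,-y)$, so examples can be recovered only up to sign.

Call a training set *non-degenerate* if it satisfies H1, no $H_i$ is scalar, and its features are nonzero, span $\mathbb R^d$, and cannot be split into two nonempty mutually orthogonal groups. The condition on the $H_i$ follows from the others when $b<d$. If the features span only a subspace, as when $n<d$, then $\mu$ lives on that subspace and one can work inside it.

**Proposition 2 (Recovery of the examples).** *Let $n\ge d\ge2$, and let the training set be non-degenerate and satisfy H3. Any finite training set with the same invariant measure, under the same $\eta,\lambda,b$, has the same empirical distribution up to the signs of the examples.*

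*The same conclusion holds almost surely, on the event $\eta<1/(R^2+\lambda)$, if $\eta\lambda$ is a fixed transcendental number and the examples are i.i.d. with a density.*

**Proposition 3 (Reconstruction from samples).** *Let $\Theta$ be the set of $n$-point training sets with all $\|a_j\|,|y_j|\le R_0$, where $\eta<1/(R_0^2+\lambda)$. Suppose that the true set lies in $\Theta$, is non-degenerate, and satisfies $Q(\eta,\lambda)\ne0$ for $N=n^b$.*

*Given $T$ independent draws from $\mu$, choose an element of $\Theta$ whose invariant measure best matches their moments up to order $K$, in Euclidean distance. Up to order and signs, its distance from the true set is $O_{\mathbb P}(T^{-\gamma})$ for some $\gamma>0$.*

**A fixed partition into large batches.** The examples in [4] divide the data into $n/b$ fixed batches. The algorithm then sees the data only through the pairs $(H_i,q_i)$. For large batches, no genericity of the hyperparameters is needed, and $\lambda$ may vanish.

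**Proposition 4 (Large batches).** *Let $b\ge d\ge2$ and $m=n/b\ge2$. Fix any $\eta>0$, $\lambda\ge0$ and weights $p$. The conclusion of Theorem 2 holds for Lebesgue-almost every training set with $\eta<1/(R^2+\lambda)$.*

**Typical self-affine measures.** Theorem 1 also solves the inverse problem for almost every affine IFS.

**Proposition 5 (Typical systems).** *Fix $d\ge1$, $m\ge2$ and weights $p$. For Lebesgue-almost every $m$-tuple of affine contractions of $\mathbb R^d$, the generating systems of $\mu$ are exactly the families $(h_{u_l},c_l)$ satisfying (4). In particular, the original system is the only one consisting of at most $m$ contractions.*

Theorem 1 also covers every Bernoulli convolution with transcendental ratio $\rho$. Take $d=1$, $H_i=0$ and $q_i\in\{0,1\}$, so that $\eta$ only sets the scale and can be chosen to satisfy H3.

## 5 Conclusion

For non-degenerate ridge regression with typical hyperparameters, the invariant measure of SGD retains the whole update law. Its diffusion approximation retains only finitely many data moments.

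The proof needs affine updates, so it does not cover logistic regression or neural networks. It also leaves open the case $\lambda=0$ with small batches, and whether the conclusion of Theorem 2 ever fails when only H3 is dropped. The constants $K$ and $\gamma$ are not explicit, so Proposition 3 establishes consistency without giving a practical attack.

## References

1. B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*, 2022.
2. M. F. Barnsley, S. Demko. Iterated function systems and the global construction of fractals. *Proc. Roy. Soc. London A* 399, 1985.
3. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
4. A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881, 2021.
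5. M. Elekes, T. Keleti, A. Máthé. Self-similar and self-affine sets: measure of the intersection of two copies. *Ergodic Theory Dynam. Systems* 30, 2010.
6. D.-J. Feng, Y. Wang. On the structures of generating iterated function systems of Cantor sets. *Adv. Math.* 222, 2009.
7. N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. arXiv:2206.07758, 2022.
8. K. G. Hare, T. Vávra. Self-similar sets and self-similar measures in the $p$-adics. *J. Fractal Geom.* 11, 2024.
9. J. E. Hutchinson. Fractals and self-similarity. *Indiana Univ. Math. J.* 30, 1981.
10. S. L. Hyland, S. Tople. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919, 2019.
11. I. Kaplansky. The Weierstrass theorem in fields with valuations. *Proc. Amer. Math. Soc.* 1, 1950.
12. P. Monsky. On dividing a square into triangles. *Amer. Math. Monthly* 77, 1970.
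13. W. H. Schikhof. *Ultrametric Calculus*. Cambridge University Press, 1984.
14. J. Tits. Free subgroups in linear groups. *J. Algebra* 20, 1972.
15. J. Zhang. On the minimal generating weighted IFS of self-similar measure. arXiv:2605.05078, 2026.

# Appendix

Section A states the results we quote, and Section B contains the proofs.

## A Existing Results

**Theorem A** (Krull; see [13]). *A non-archimedean absolute value on a field extends to a non-archimedean absolute value on any larger field.*

**Theorem B** (Kaplansky [11]). *If $Z$ is a compact subset of a complete non-archimedean field $\mathbb K$, every continuous function $Z\to\mathbb K$ is a uniform limit of polynomials.*

**Theorem C** ([3, Chapter 2]).

*(i) Projections of semialgebraic sets are semialgebraic.*

*(ii) A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.*

*(iii) If $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le C|\phi|^\beta$ for some $C,\beta>0$.*

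## B Postponed Proofs

Throughout, $\varepsilon=\eta/\rho$ and $N_i=M_i/\rho=I-\varepsilon H_i$, and $N_u$ denotes the product along a word $u$.

### B.1 Proof of Proposition 1

**The field.** By H3, $F[\rho,\eta]$ is a polynomial ring. Define
$$\Big|\sum_{j,k}c_{jk}\rho^j\eta^k\Big|_*=\max\{\rho^{j+2k}:c_{jk}\ne0\}.$$
This is multiplicative, because the parts of lowest weighted degree multiply. Extend it to $F(\rho,\eta)$, and then to $\mathbb R$ by Theorem A. Let $\mathbb K$ be the completion.

**Part (a).** Since $\|\varepsilon H_i\|_*\le\rho<1$, each $N_i$ is an isometry. Hence $h_i$ multiplies all distances by $\rho$ and maps $D=\{x:\|x\|_*\le\rho^2\}$ into itself. For $x,x'\in D$ and $i\ne j$,
$$\|M_ix-M_jx'\|_*\le\rho^3<\rho^2=\|\eta(q_i-q_j)\|_*$$
by H1. Thus $\|h_i(x)-h_j(x')\|_*=\rho^2$, which gives (a). In particular $X$ is compact, and each cylinder $X_u$ is the intersection of $X$ with a ball.

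**An integral with values in $\mathbb K$.** Fix $x_0\in X$. For continuous $\varphi:X\to\mathbb K$, set
$$\mathcal I(\varphi)=\lim_{k\to\infty}\sum_{|u|=k}p_u\,\varphi(h_u(x_0)).$$
As $|p_u|_*=1$, two consecutive sums differ by at most the largest oscillation of $\varphi$ on a cylinder of level $k$. The limit therefore exists, and
$$\mathcal I(1)=1,\qquad|\mathcal I(\varphi)|_*\le\sup_X|\varphi|_*,\qquad \mathcal I(\varphi)=\sum_ip_i\,\mathcal I(\varphi\circ h_i).$$
An open and closed set $E\subset X$ is a finite union of cylinders. For such a set the sums are eventually constant, and $\mathcal I(1_E)$ is the real number $\nu(E)$.

**The moments agree.** Let $\mathcal J$ be the $\mathbb K$-linear functional on polynomials that sends each monomial to its ordinary integral against $\mu$. The difference $\Delta=\mathcal I-\mathcal J$ vanishes on constants. By invariance of both functionals,
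$$\Delta(\varphi)=\Delta\Big(\sum_{|u|=k}p_u\,\varphi\circ h_u\Big)\qquad\text{for every }k.$$
The polynomial on the right has degree at most $\deg\varphi$. Since $\|M_u\|_*=\rho^k$ and $\|h_u(0)\|_*\le1$, its nonconstant coefficients have absolute value at most $C_\varphi\rho^k$. Only finitely many monomials are involved, so letting $k\to\infty$ gives $\Delta(\varphi)=0$.

**Part (b).** For a generating system we now have
$$\mathcal I(\varphi)=\sum_lc_l\,\mathcal I(\varphi\circ f_l)$$
for all polynomials $\varphi$, because the same identity holds for $\mathcal J$.

The indicator of a ball $B\subset\mathbb K^d$ is a product of continuous functions of single coordinates. By Theorem B, it is a uniform limit of polynomials on the compact set $X\cup\bigcup_lf_l(X)$. Passing to the limit gives
$$\nu(B)=\sum_lc_l\,\nu(f_l^{-1}B).$$
This is an identity between nonnegative real numbers. If $x\in X$ and $f_l(x)\notin X$, a small ball around $f_l(x)$ makes the left side zero and the right side positive. Hence $f_l(X)\subset X$. Choosing $B$ with $B\cap X=X_u$ completes the proof of (3). ∎

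### B.2 Proof of Theorem 1

**Lemma 1.** *If $\|A_i-H_i\|_*<1$ for every $i$, then $I,A_1,\dots,A_m$ generate $\mathcal O^{d\times d}$ as an $\mathcal O$-algebra. Also, $X$ contains an affine basis of $\mathbb K^d$.*

*Proof.* By H2, some $d^2$ products of the $H_i$ form a basis of the matrices. The determinant of their coordinates is a nonzero element of $F$, so it has absolute value $1$. Replacing each $H_i$ by $A_i$ changes this determinant by less than $1$, so its absolute value remains $1$. Cramer's rule gives the first claim.

The span of $X-X$ is nonzero. It is invariant under every $M_i$, hence under every $H_i$. By H2 it equals $\mathbb K^d$. ∎

For $C\ge1$, let $\mathcal E_C$ be the set of invertible affine maps $g$ of $\mathbb K^d$ with $g(X)\subset X$ whose linear part satisfies $\|G\|_*,\|G^{-1}\|_*\le C$.

**Lemma 2.** *The set $\mathcal E_C$ is finite.*

*Proof.* We use two consequences of Proposition 1(a). First, $X$ contains at most $m$ distinct pairwise equidistant points, since their codes share a prefix and differ in the next letter. Second, the Hausdorff measure $\mathcal H$ of dimension $\log m/\log(1/\rho)$ restricts on $X$ to a positive finite multiple of the uniform measure on codes.

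Suppose that $\mathcal E_C$ is infinite. An affine map is determined by its values on an affine basis in $X$, and here those values lie in the compact set $X$. So there are $g_j\in\mathcal E_C$ converging coefficientwise to some $g\in\mathcal E_C$, with $g_j\ne g$. Then $t_j=g^{-1}g_j$ tends to the identity. For large $j$ it is an isometry satisfying (2).

The sets $g_j(X)\subset X$ lie in shrinking neighbourhoods of the compact set $g(X)$. Hence $\mathcal H(g_j(X)\setminus g(X))\to0$. Applying the $C$-Lipschitz maps $g_j^{-1}$ gives
$$e_j:=\mathcal H\big(X\setminus t_j^{-1}X\big)\to0 .$$
Let $Y_j$ be the set of $x\in X$ with $t_j(x),\dots,t_j^m(x)\in X$. Then
$$X\setminus Y_j\subset\bigcup_{k=0}^{m-1}t_j^{-k}\big(X\setminus t_j^{-1}X\big),$$
so $\mathcal H(X\setminus Y_j)\le me_j\to0$.

For $x\in Y_j$, the $m+1$ points $x,t_j(x),\dots,t_j^m(x)$ lie in $X$ and are pairwise equidistant by (2). They must therefore coincide, so $t_j$ fixes $Y_j$ pointwise. For large $j$, the set $Y_j$ meets prescribed small cylinders around the points of an affine basis, and so contains an affine basis itself. Then $t_j$ is the identity, contradicting $g_j\ne g$. ∎

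In particular $\mathcal E_1$, being a finite semigroup of invertible maps, is a group.

**Lemma 3.** *Every invertible affine map $f$ with $f(X)\subset X$ equals $h_v\circ\sigma$ for a word $v$ and some $\sigma\in\mathcal E_1$.*

*Proof.* For any invertible affine $g$ with $g(X)\subset X$, let $v$ be the longest word with $g(X)\subset X_v$, and put $[g]=h_v^{-1}g$. Then $[g](X)\subset X$ has the same diameter as $X$. For a letter $i$ define $g\cdot i=[gh_i]$, and extend this to words one letter at a time. Thus $g\cdot u=h_v^{-1}gh_u$ for some word $v$. Call the maps $[f]\cdot u$ *states*.

The $h_i$ are similarities, so the number $\kappa=\|G\|_*\|G^{-1}\|_*$ is the same for the linear parts $G$ of all states. Equality of diameters forces $\|G\|_*\ge1$ and $\|G^{-1}\|_*\ge1$. Hence all states lie in $\mathcal E_\kappa$, and there are finitely many. It remains to prove that $\kappa=1$.

By finiteness, there is a state $g$ such that every state reachable from $g$ leads back to $g$. Call $u$ a *loop* if $g\cdot u=g$. For a loop we have $GM_uG^{-1}=M_v$ for some $v$. Absolute values of determinants give $|u|=|v|$, so $GN_uG^{-1}=N_v$. Writing $A_u=(I-N_u)/\varepsilon$ and expanding the product $N_u$, we obtain
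$$\Big\|A_u-\sum_{k=1}^{|u|}H_{u_k}\Big\|_*<1,\qquad GA_uG^{-1}=A_v\in\mathcal O^{d\times d}.$$

Fix a letter $i$. Choose $r<s$ with $g\cdot i^r=g\cdot i^s$, and a word $u$ leading from this state back to $g$. Both $i^ru$ and $i^su$ are loops. Since $|s-r|_*=1$, the matrix
$$A^{(i)}=\frac{A_{i^su}-A_{i^ru}}{s-r}$$
satisfies $\|A^{(i)}-H_i\|_*<1$ and $GA^{(i)}G^{-1}\in\mathcal O^{d\times d}$.

By Lemma 1, conjugation by $G$ maps all of $\mathcal O^{d\times d}$ into itself. Applying this to the matrix units shows that the product of any entry of $G$ with any entry of $G^{-1}$ lies in $\mathcal O$. Hence $\kappa=1$, and $[f]\in\mathcal E_1$. ∎

We can now prove the theorem. Proposition 1 and Lemma 3 give $f_l=h_{u_l}\sigma_l$, with $\sigma_l$ in the finite group $\mathcal E_1$. The map $\sigma_l=h_{u_l}^{-1}f_l$ is real.

Any $\sigma\in\mathcal E_1$ is an isometry of $X$ onto itself, so it permutes the first-level cylinders. Thus $\sigma h_i=h_{\pi(i)}\tau_i$ for a permutation $\pi$ and maps $\tau_i\in\mathcal E_1$. If $\Sigma$ is the linear part of $\sigma$, then that of $\sigma^{-1}\tau_i$ is $\Sigma^{-1}N_{\pi(i)}^{-1}\Sigma N_i$. This matrix is at distance less than $1$ from $I$. Since $\sigma^{-1}\tau_i$ has finite order, (2) gives $\tau_i=\sigma$. Hence $\sigma h_i\sigma^{-1}=h_{\pi(i)}$.

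Finally, suppose that $f_l=h_{u_l}$ for all $l$, and take $k\ge\max_l|u_l|$. If these maps generate $\mu$, then (3) gives, for $|v|=k$,
$$p_v=\sum_{l:\,u_l\prec v}c_l\,\frac{p_v}{p_{u_l}},$$
which is (4). Conversely, under (4),
$$\sum_lc_l(h_{u_l})_*\mu=\sum_{|v|=k}p_v\Big(\sum_{l:\,u_l\prec v}\frac{c_l}{p_{u_l}}\Big)(h_v)_*\mu=\mu .\qquad∎$$

### B.3 Proof of Theorem 2

**The symmetries are trivial.** Let $h_u\circ\sigma$ be a map of the generating system, as in Theorem 1, and let $\Sigma$ be the linear part of $\sigma$. Then $Z=\Sigma$ solves the linear system
$$ZH_i=H_{\pi(i)}Z,\qquad i=1,\dots,m.$$
For any real solution $Z$, the matrix $\Sigma^{-1}Z$ commutes with all the $H_i$, so it is scalar by H2. The system has coefficients in $F$, so $\Sigma$ is a real multiple of a matrix over $F$.

Put $P(s)=(I-sH_{u_1})\cdots(I-sH_{u_{|u|}})$. By assumption $P(\varepsilon)\Sigma$ is symmetric and positive definite. Since $\varepsilon$ is transcendental over $F$, the matrix $P(s)\Sigma$ is symmetric for every real $s$.

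For $0\le s\le\varepsilon$ it is also invertible, because each $I-sH_i$ is a convex combination of the positive definite matrices $I$ and $N_i$. By continuity of the eigenvalues, $P(0)\Sigma=\Sigma$ is positive definite. It has finite order, so $\Sigma=I$. Then $\sigma$ is a translation of finite order, hence the identity.

**The words have length one.** We now know that $f_l=h_{u_l}$, that each $u_l$ is nonempty, and that each $M_{u_l}$ is symmetric. Fix $i$. As $H_i$ is not scalar, H2 gives a $j$ with $M_iM_j\ne M_jM_i$.

For $s\ge1$, the positive definite matrix $M_j$ is a polynomial in $M_j^s$. So $M_i$ does not commute with $M_j^s$, and $M_iM_j^s$ is not symmetric. The only prefix of $ijjj\cdots$ that can occur among the $u_l$ is therefore $i$. By (4), the map $h_i$ has total weight $p_i$. These weights sum to one, so no other map occurs. ∎

### B.4 Proof of Corollary 1

Consider a weighted system of affine contractions with linear parts $G_l$, and let $W$ have its invariant measure. Invariance expresses
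$$\Big(I-\sum_lc_lG_l^{\otimes k}\Big)\mathbb E\,W^{\otimes k}$$
as a polynomial in the lower moments and the parameters. The matrix in parentheses is invertible. Thus every moment is a rational function of the parameters, with a denominator that does not vanish on such systems.

Now take two systems, of $m$ and $N$ maps, allowing zero weights. By Hilbert's basis theorem, the numerators of their moment differences generate an ideal that is already generated by those of order at most some $K=K(d,m,N)$. Agreement up to order $K$ therefore implies agreement of all moments. The measures have compact support, so they are then equal.

Having different update laws is a semialgebraic condition on the two systems. By Theorem C(i), the pairs $(\eta,\lambda)$ at which the conclusion fails form a semialgebraic set. By Theorem 2, this set is null. Theorem C(ii) supplies $Q$. ∎

### B.5 Proofs of Propositions 2 and 3

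**Proposition 2.** Each $a_ja_j^\top$ is one of the $H_i$, since a batch may repeat a single index. Any two features are joined by a chain of consecutively non-orthogonal features. Multiplying along the chain gives a nonzero multiple of $a_ja_k^\top$. These matrices span all matrices, so H2 holds.

By Theorem 2, the two training sets give the same law of the batch averages $(H,q)$. For every linear functional $L$,
$$\mathbb E\,e^{bL(H,q)}=\big(\mathbb E\,e^{L(aa^\top,\,ya)}\big)^b .$$
They therefore give the same law of $(aa^\top,ya)$. For $a\ne0$, this pair determines $(a,y)$ up to sign.

For random data, non-degeneracy fails only on a proper algebraic subset, so it holds almost surely. The entries of the data are also almost surely algebraically independent over $\mathbb Q(\eta,\lambda)$. Let $t$ be the first entry of $a_1$, and replace $(z_j,\eta,\lambda)$ by $(z_j/t,\eta t^2,\lambda/t^2)$. This leaves the maps unchanged.

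Let $F'$ be the field generated by the rescaled data. Then $\rho$ is transcendental over $F'$, and $\eta t^2$ is transcendental over $F'(\rho)$. So H3 holds after rescaling, and the first part applies to both sets rescaled by $t$. ∎

**Proposition 3.** On $\Theta$, let $\phi$ be the distance of the moments up to order $K$ from those of $\mu$. Let $\psi$ be the distance from the true set, minimized over orders and signs. Both functions are continuous and semialgebraic. By Corollary 1 and the preceding proof, $\phi=0$ implies $\psi=0$. Theorem C(iii) gives $\psi\le C\phi^\beta$. At the estimator, $\phi$ is at most twice the error of the empirical moments, which is $O_{\mathbb P}(T^{-1/2})$. ∎

### B.6 Proofs of Propositions 4 and 5

Write the maps as $h_i(w)=M_iw+t_i$. In Proposition 5, the entries of the $M_i$ and $t_i$ are algebraically independent over $\mathbb Q(p)$ for almost every tuple.

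In Proposition 4 the same holds, counting only matrix entries on and above the diagonal. Indeed, for $b\ge d$, the polynomial map from a batch to $(H,q)$ attains every pair with $H\succ0$. So no nonzero polynomial in these entries vanishes identically in the data. For almost every training set we also have $H_i\succ0$, which gives $0\prec M_i\prec I$ even when $\lambda=0$.

Choose $\tilde\rho\in(0,1)$ and $\tilde\eta>0$ algebraically independent over the field generated by $p$ and all these entries. Put
$$\tilde H_i=(\tilde\rho I-M_i)/\tilde\eta,\qquad\tilde q_i=t_i/\tilde\eta .$$
This presents the maps in the form (1). The change of variables is birational, so $\tilde\rho$, $\tilde\eta$ and the free entries of the $\tilde H_i,\tilde q_i$ are algebraically independent over $\mathbb Q(p)$. This gives H1 and H3.

Assumption H2 fails only on an algebraic subset defined over $\mathbb Q$. That subset is proper, even among symmetric matrices, because a diagonal matrix with distinct entries and the all-ones matrix generate all matrices. Hence H2 holds. For $d\ge2$ no $M_i$ is scalar, so Theorem 2 proves Proposition 4.

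For Proposition 5, let $\sigma$ permute the $h_i$ by conjugation. The determinants of the $M_i$ are distinct, so $\sigma$ commutes with every $h_i$. By H2 its linear part is scalar. It also fixes the fixed points of $h_1$ and $h_2$, which are distinct by Proposition 1(a). Thus $\sigma$ is the identity, and Theorem 1 gives the classification.

If a generating system consists of at most $m$ contractions, its words are nonempty. By (4), exactly one of them begins with each letter $i$. That word is a prefix of every sequence beginning with $i$, so it equals $i$, and its weight is $p_i$. ∎
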